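# A SHORT CONVERGENCE PROOF FOR THE ACCELERATED KRASNOSEL'SKIĬ–MANN ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lv and Mo proved the weak convergence of a Krasnosel'skiĭ–Mann iteration with an averaging step and an inertial step, for nonexpansive mappings with a fixed point in a real Hilbert space. We give a short, self-contained proof of their theorem, based on the observation that four points of the scheme are collinear. The proof applies whenever the averaging weight $\mu$ lies in $[0,1)$, the inertial parameters are nonnegative and nondecreasing with finite limit $\beta$, and the relaxation parameter satisfies $0<\lambda<1/(1+\beta+\beta\mu)$. This range contains that of Lv and Mo. For constant inertial parameters, the bound on $\lambda$ is sharp.

**Keywords.** Krasnosel'skiĭ–Mann iteration, inertia, nonexpansive mapping, weak convergence.

## 1. Introduction

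Throughout, $\mathcal H$ is a real Hilbert space and $T:\mathcal H\to\mathcal H$ is *nonexpansive*, that is,
$$\|Tx-Ty\|\le\|x-y\|,\qquad\forall\,x,y\in\mathcal H.$$
The problem is to approximate an element of $\mathrm{Fix}(T):=\{x\in\mathcal H:Tx=x\}$, which is assumed to be nonempty.

The classical method is the Krasnosel'skiĭ–Mann (KM) iteration $x^{k+1}=(1-\lambda)x^k+\lambda Tx^k$ [6, 10]. Many of its variants replace the two occurrences of $x^k$ by points built from earlier iterates. Dong, Cho and Rassias [4] use two inertial extrapolations, while Dong et al. [5] use two running averages. Lv and Mo [7] take one point of each kind:
$$
\begin{cases}
y^{k+1}=(1-\mu)x^k+\mu y^k,\\
z^{k+1}=x^k+\beta_k(x^k-x^{k-1}),\\
x^{k+1}=(1-\lambda)y^{k+1}+\lambda Tz^{k+1},
\end{cases}
\qquad k\ge0. \tag{1.1}
$$
Their main result [7, Theorem 3.1] is the weak convergence of $\{x^k\}$ to a fixed point under these assumptions:

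**(D1)** $\mu\in[0,1)$;

**(D2)** $\{\beta_k\}$ is nonnegative and nondecreasing, $\beta_1=0$ and $\sup_k\beta_k<1$. Moreover, there are $\delta\in(0,1)$ and $\eta>0$ with $\mu\eta<\delta$ such that $0<\lambda<\overline\lambda_k$ for all $k$, where $\overline\lambda_k$ is the positive zero of
$$q_k(t):=(\mu+\delta t)\big(\beta_k(1+\beta_k)t+\eta\big)-\delta(1-t).$$

In [7] this zero is written out by the quadratic formula, which we read as a limit when $\beta_k=0$.

The proof in [7], the only one known to us, has four stages. It builds a decreasing energy by Young's inequality with a weight depending on $\delta$. It bounds the iterates by solving a geometric recursion. It then shows that the steps are square summable. Finally, it obtains the convergence of $\|x^k-p\|$ for $p\in\mathrm{Fix}(T)$ from a second recursive inequality and an extension of a lemma of Alvarez [1]. For the inertial KM iteration without averaging, Maulén, Fierro and Peypouquet [11] give a streamlined analysis, which also ends with a summation argument of Alvarez's type. Cortild and Peypouquet [3] treat two extrapolations. Their result covers the case $\mu=0$ of (1.1), where it gives the range $\lambda<1/(1+\beta)$ for $\beta_k\equiv\beta\le1$.

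Our proof starts from the fact that $y^k$, $y^{k+1}$, $x^k$ and $Tz^k$ lie on one line. All error terms can therefore be expressed through the single sequence $x^k-y^k$. This leads to an energy $\Psi_k$ and a constant $\varepsilon>0$ with
$$\|z^{k+1}-p\|^2\le\Psi_k\le\Psi_{k-1}-\varepsilon\|x^k-y^k\|^2 .$$
This estimate replaces all four stages, and the only convergence criterion needed for real sequences is that a bounded monotone sequence converges. The parameters $\delta$ and $\eta$ disappear, and (D2) can be weakened to the condition (C2) below.

Several ingredients come from earlier work. Subtracting an inertial multiple of a squared distance, and using the monotonicity of $\{\beta_k\}$, goes back to Alvarez and Attouch [2]. Telescoping the squared distances of consecutive running averages is used in Malitsky's golden ratio algorithm [8] and in [7]. Reading off $\lim_k\|x^k-p\|$ from the limit of a nonnegative energy follows Malitsky and Tam [9, proof of Theorem 2.5]. The final step is Opial's argument [12]. What we add is the use of collinearity in (1.1), the resulting energy, and the sharp parameter range.

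Section 2 records the elementary tools. Section 3 proves the convergence theorem and deduces that of [7]. Section 4 gives an example showing that the bound on $\lambda$ is sharp.

## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, respectively. For $a,b\in\mathcal H$, $t\in\mathbb R$ and $\mu\ge0$, we have
$$\|(1+t)a-tb\|^2=(1+t)\|a\|^2-t\|b\|^2+t(1+t)\|a-b\|^2, \tag{2.1}$$
$$\|a\pm\mu b\|^2\le(1+\mu)\big(\|a\|^2+\mu\|b\|^2\big). \tag{2.2}$$
Both follow by expanding the squares. The two sides of (2.2) differ by $\mu\|a\mp b\|^2$.

The next lemma combines the classical demiclosedness principle with Opial's argument [12]. We include the proof, so that no result on fixed points has to be quoted.

**Lemma 2.1.** *Let $\{x^k\}$ be a bounded sequence such that $x^k-Tx^k\to0$ and $\lim_k\|x^k-p\|$ exists for every $p\in\mathrm{Fix}(T)$. Then $\{x^k\}$ converges weakly to a fixed point of $T$.*

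*Proof.* Suppose that $x^{k_j}\rightharpoonup p$. For every $v\in\mathcal H$,
$$\|x^{k_j}-v\|^2-\|x^{k_j}-p\|^2=\|p-v\|^2+2\langle x^{k_j}-p,\,p-v\rangle\to\|p-v\|^2. \tag{2.3}$$
Since $\|x^k-Tp\|\le\|x^k-Tx^k\|+\|x^k-p\|$, the choice $v=Tp$ gives $\|p-Tp\|^2\le0$. Thus every weak sequential cluster point is a fixed point.

If $v$ is also such a cluster point, then $\|x^k-v\|^2-\|x^k-p\|^2$ converges. Its limit is $\|p-v\|^2$ by (2.3) and $-\|p-v\|^2$ by symmetry, so $v=p$. A bounded sequence in $\mathcal H$ with only one weak sequential cluster point converges weakly to it. □

## 3. Convergence of the Accelerated Krasnosel'skiĭ–Mann Iteration

We consider (1.1) with arbitrary starting points $x^{-1},x^0,y^0\in\mathcal H$, under the following conditions:

**(C1)** $\mu\in[0,1)$;

**(C2)** $\{\beta_k\}$ is nonnegative and nondecreasing with finite limit $\beta$, and
$$0<\lambda<\frac1{1+\beta(1+\mu)}.$$

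**Theorem 3.1.** *Let $T:\mathcal H\to\mathcal H$ be a nonexpansive mapping that has a fixed point. Under* (C1) *and* (C2)*, every sequence $\{x^k\}$ given by* (1.1) *converges weakly to a fixed point of $T$.*

*Proof.* Put $u^k:=x^k-y^k$ and
$$\nu:=\frac{1-\lambda}{\lambda},\qquad \kappa:=\frac{\nu}{1-\mu},\qquad \theta:=\beta(1+\beta)(1+\mu).$$
The bound in (C2) says that $\nu>\beta(1+\mu)$. For $k\ge1$, the first and third lines of (1.1) give
$$y^k=x^k-u^k,\qquad y^{k+1}=x^k-\mu u^k,\qquad Tz^k=x^k+\nu u^k,\qquad x^k-x^{k-1}=u^k-\mu u^{k-1}. \tag{3.1}$$
Fix $p\in\mathrm{Fix}(T)$, write $f(x):=\|x-p\|^2$, and define
$$\Psi_k:=f(z^{k+1})+\kappa f(y^{k+1})+\theta\mu\|u^k\|^2-\beta_kf(x^k),\qquad k\ge0.$$

Expand $f(x^k+tu^k)=f(x^k)+2t\langle x^k-p,u^k\rangle+t^2\|u^k\|^2$ at $t=\nu,-1,-\mu$. Since $\nu-\kappa=-\kappa\mu$, the inner products cancel in the following equality:
$$f(x^k)+\kappa f(y^{k+1})+\nu(\nu+1+\mu)\|u^k\|^2=f(Tz^k)+\kappa f(y^k)\le f(z^k)+\kappa f(y^k). \tag{3.2}$$
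The inequality holds because $T$ is nonexpansive and $Tp=p$. Next, (2.1), (2.2) and $\beta_{k-1}\le\beta_k\le\beta$ give
$$
\begin{aligned}
f(z^{k+1})-\beta_kf(x^k)&=f(x^k)-\beta_kf(x^{k-1})+\beta_k(1+\beta_k)\|u^k-\mu u^{k-1}\|^2\\
&\le f(x^k)-\beta_{k-1}f(x^{k-1})+\theta\|u^k\|^2+\theta\mu\|u^{k-1}\|^2 .
\end{aligned} \tag{3.3}
$$
The sum of (3.2) and (3.3) is
$$\Psi_k+\varepsilon\|u^k\|^2\le\Psi_{k-1},\qquad\text{where }\ \varepsilon:=\nu(\nu+1+\mu)-\theta(1+\mu). \tag{3.4}$$
Here $\varepsilon>0$, since $\nu>\beta(1+\mu)$ and hence $\nu+1+\mu>(1+\beta)(1+\mu)$. Also, applying (2.2) to $x^k-p=(y^{k+1}-p)+\mu u^k$ and using $\beta_k(1+\mu)\le\min\{\kappa,\theta\}$, we get $\beta_kf(x^k)\le\kappa f(y^{k+1})+\theta\mu\|u^k\|^2$. In other words,
$$\Psi_k\ge f(z^{k+1})\ge0. \tag{3.5}$$

By (3.4) and (3.5), $\{\Psi_k\}$ converges, $\{z^k\}$ is bounded and $u^k\to0$. By (3.1), the differences $x^k-x^{k-1}$, $y^{k+1}-x^k$ and $z^{k+1}-x^k=\beta_k(x^k-x^{k-1})$ then tend to zero. Consequently $\{x^k\}$ is bounded,
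$$\|x^k-Tx^k\|\le\nu\|u^k\|+\|z^k-x^k\|\to0,\qquad\text{and}\qquad\Psi_k-(1+\kappa-\beta)f(x^k)\to0 .$$
As $\kappa\ge\beta$, the last relation shows that $\lim_k\|x^k-p\|$ exists. Since $p\in\mathrm{Fix}(T)$ was arbitrary, Lemma 2.1 applies. □

It remains to check that the theorem of Lv and Mo is included in full.

**Corollary 3.2** ([7, Theorem 3.1])**.** *Theorem 3.1 holds with* (D1) *and* (D2) *in place of* (C1) *and* (C2)*.*

*Proof.* Let $\beta:=\lim_k\beta_k$. We must show that $\lambda\beta(1+\mu)<1-\lambda$. Each $q_k$ is strictly increasing on $[0,\infty)$, so (D2) gives $q_k(\lambda)<0$. Since $\mu+\delta\lambda\ge\delta(\lambda+\mu)$, it follows that $(\lambda+\mu)\big(\lambda\beta_k(1+\beta_k)+\eta\big)<1-\lambda$. Letting $k\to\infty$ and using $\eta>0$, we obtain
$$\lambda\beta(1+\beta)(\lambda+\mu)<1-\lambda. \tag{3.6}$$
In particular $\lambda<1$. If $\lambda\beta(1+\mu)\ge1-\lambda$, then
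$$(1+\beta)(\lambda+\mu)\ge\lambda+\mu+\lambda\beta(1+\mu)\ge1+\mu.$$
The left side of (3.6) is then at least $\lambda\beta(1+\mu)\ge1-\lambda$, a contradiction. □

**Remark 3.3.** Condition (C2) requires neither $\beta_1=0$ nor $\beta<1$. It can also admit larger values of $\lambda$ than (D2). For example, $\mu=\beta=1/2$ and $\lambda=0.56$ satisfy the bound in (C2) but violate (3.6).

## 4. A Sharpness Example

For $\mu=0$, the tightness of the bound $\lambda<1/(1+\beta)$ was examined numerically in [3, Section 3.2] by means of plane rotations. The mapping $x\mapsto-x$ settles the question for every $\mu\in[0,1)$.

**Proposition 4.1.** *Let $\mathcal H=\mathbb R$, $Tx=-x$, $\mu\in[0,1)$ and $\beta_k\equiv\beta\ge0$. If $\lambda\ge1/(1+\beta(1+\mu))$, then there are starting points for which the sequence $\{x^k\}$ given by* (1.1) *does not converge.*

*Proof.* For $t\le-1$, set
$$x^k=t^k\quad(k\ge-1),\qquad y^k=\frac{1-\mu}{t-\mu}\,t^k,\qquad z^{k+1}=\Big(1+\beta-\frac\beta t\Big)t^k\quad(k\ge0).$$
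These sequences satisfy the first two lines of (1.1). They satisfy the third exactly when
$$g(t):=t-\frac{(1-\lambda)(1-\mu)t}{t-\mu}+\lambda\Big(1+\beta-\frac\beta t\Big)=0 .$$
The function $g$ is continuous on $(-\infty,-1]$, tends to $-\infty$ as $t\to-\infty$, and satisfies
$$g(-1)=\frac{2}{1+\mu}\Big(\lambda\big(1+\beta(1+\mu)\big)-1\Big)\ge0 .$$
Hence $g$ has a zero $t\le-1$, and for this $t$ the sequence $x^k=t^k$ does not converge. □

## 5. Conclusion

The collinearity of $y^k$, $y^{k+1}$, $x^k$ and $Tz^k$ reduces the theorem of Lv and Mo to the two estimates (3.4) and (3.5), followed by Opial's argument. For $\mu\in[0,1)$ and nonnegative, nondecreasing inertial parameters with finite limit $\beta$, the same proof gives weak convergence whenever $0<\lambda<1/(1+\beta+\beta\mu)$. For constant inertial parameters, this bound cannot be improved over the class of all nonexpansive mappings with a fixed point.
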